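\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{The Likelihood Ratio Statistic for a Growing Number of Change-points}

UDC 519.218\\

{\small \textbf{Key words:} Multiple change-points, likelihood ratio, extremes of Gaussian fields, central limit theorem, minimal penalty.

\begin{center}
\textbf{Abstract}
\end{center}

For $n$ independent normal observations we study the null distribution of the log likelihood ratio against $k$ changes in the mean, with no restriction on the segment lengths. We prove that it is asymptotically normal if $k/n\to\rho\in(0,1)$, and also if $k\to\infty$, $k/n\to0$ and $k$ is even or of larger order than $(\log\log n)^2$. In the second case the statistic equals $r\{\log(n/r)+\frac12\log\log(n/r)+C+o_P(1)\}$ with $r=\lfloor k/2\rfloor$. The constant $C$ and the limiting variance are expressed through an optimization problem for a Poisson process and a Brownian motion. As applications we find the asymptotic number of false change-points of penalized least squares with a diverging penalty, and three terms of the minimal penalty for selecting among $o(n)$ change-points.}

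\section{Introduction}

A sequence whose mean may change many times is commonly segmented by maximum likelihood. To attach a $p$-value to the result, or to decide how many change-points to keep, one has to know how much likelihood is gained by segmenting pure noise. We study this question when the number of change-points grows with the sample size.

The model is the following. Let $X_1,\ldots,X_n$ be independent normal variables with means $\mu_i$ and variance $1$. We test
$$\mathbf{H}_0:\ \mu_1=\cdots=\mu_n\qquad\text{against}\qquad \mathbf{H}_k:\ \mu_i\neq\mu_{i+1}\ \text{for at most $k$ indices } i.$$
A segmentation is a set $T=\{\tau_1<\cdots<\tau_p\}\subseteq\{1,\ldots,n-1\}$. With $\tau_0=0$ and $\tau_{p+1}=n$, its segments are the integer intervals $I_j=(\tau_j,\tau_{j+1}]$, $0\le j\le p$, and $l_j=|I_j|$ are their lengths. Put
$$q(I)=\frac{1}{2|I|}\Big(\sum_{i\in I}X_i\Big)^2,\qquad Q(T)=\sum_{j=0}^{p}q(I_j).$$
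The log likelihood ratio statistic is
$$Z_{n,k}=\max_{|T|\le k}Q(T)-Q(\emptyset).$$
It does not change when a constant is added to the observations. We work under $\mathbf H_0$ throughout, so we take the $X_i$ to be standard normal.

For $k=1$ the limit law is of Darling--Erd\H{o}s type \cite{YD}. For the epidemic alternative of \cite{LK}, in which the mean changes once and then returns, tail approximations are given in \cite{HS}. They are taken up in \cite{Bai}, the starting point of this paper, through Gaussian fields in continuous time. When the size of the change is unknown, however, the continuous field is almost surely unbounded by L\'evy's modulus of continuity. Thus Proposition 1 iv) of \cite{Bai} cannot hold as stated, and the discrete field has to be treated directly. This is done for a single segment in \cite{SV}, see also \cite{KW}, and for local statistics involving two adjacent segments in \cite{FLS}.

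For fixed $k$ and segments of length at least $\varepsilon n$, the limit is a functional of Brownian motion \cite{BP}. Without this restriction, upper bounds of order $k\log n$ and $k\log(en/k)$ are the basis of the penalties in \cite{Yao,Leb} and of the risk bounds reviewed in \cite{GHZ}. The constants in the penalty of \cite{Leb} are calibrated by simulation. For minimal penalties in general see \cite{BM,Arlot}, for the leading constant of a multiscale penalty see \cite{VFLR}, and for a survey of the model see \cite{FF}. We know of no earlier limit law for $Z_{n,k}$ with $k\to\infty$.

Our result rests on the following picture when $k=o(n)$. The best segmentation spends its change-points in pairs, each pair enclosing a short false epidemic. After rescaling, the candidate epidemics form a Poisson process. The long segments between them also contribute, by an amount of order one each, and this affects which candidates are chosen. The epidemics give the first two terms of the expansion of $Z_{n,k}$. The third term and the variance depend on both kinds of segment.

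Section \ref{s.main} states the limit theorem, and Section \ref{s.app} applies it to penalized least squares. The proofs are in Section \ref{s.proofs}. The lemmas which they use are stated and proved in the Appendix.

\section{Main results}\label{s.main}
We begin with the constants. Let $\Psi$ be the survival function of $\mathcal N(0,1)$, and let
$$\cK=\frac1{\sqrt\pi}\int_0^\infty x\,\nu^2(x)\,dx,\qquad \nu(x)=\frac{2}{x^2}\exp\Big(-2\sum_{j\ge1}\frac1j\Psi\big(x\sqrt j/2\big)\Big).$$
Let $B$ be a standard Brownian motion, and let $\Pi$ be an independent Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dz\,e^{-\xi}d\xi$. For $s\geq1$ define
\begin{equation}\label{defV}
\cV(s)=\sup\left\{\sum_{i=1}^p\xi_i+\sum_{i=0}^p\frac{(B(z_{i+1})-B(z_i))^2}{2(z_{i+1}-z_i)}\right\}.
\end{equation}
The supremum is over $p\ge0$ and points $(z_1,\xi_1),\ldots,(z_p,\xi_p)$ of $\Pi$ with $0=z_0<z_1<\cdots<z_{p+1}=s$. Like Pickands constants, our two main constants are defined as limits:
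$$\gamma:=\lim_{s\to\infty}\frac{\E\cV(s)}{s}\in(1,\infty),\qquad v:=\lim_{s\to\infty}\frac{\Var\cV(s)}{s}\in[2,\infty).$$
For $b\ge0$ let $F_b(n)=\max_T\{Q(T)-b|T|/2\}$, and put
$$f(b):=\lim_{n\to\infty}\frac{\E F_b(n)}{n},\qquad \sigma^2(b):=\lim_{n\to\infty}\frac{\Var F_b(n)}{n}\in(0,\infty).$$
For $\rho\in(0,1)$ the function $f(b)+\rho b/2$ has a unique minimizer $\beta_\rho>0$. All these assertions are proved in Lemmas \ref{lem.clt} and \ref{lem.const}. Finally, define the centering
$$m_{n,k}=\min_{b\ge0}\big\{\E F_b(n)+b\lfloor k/2\rfloor\big\}.$$
Below, $\Rightarrow$ denotes convergence in distribution and $(x)_+=\max(x,0)$.

\begin{theorem}\label{Thm1}
Suppose that $\mathbf H_0$ holds, that $n\to\infty$ and $k=k_n\to\infty$, and let $r=\lfloor k/2\rfloor$.\\
i) Assume that $k/n\to0$, and that $k/(\log\log n)^2\to\infty$ along those $n$ for which $k$ is odd. Then
\begin{equation}\label{clt}
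\frac{Z_{n,k}-m_{n,k}}{\sqrt r}\Rightarrow\mathcal N(0,v/\gamma),
\end{equation}
and
\begin{equation}\label{exp}
m_{n,k}=r\left(\log\frac nr+\frac12\log\log\frac nr+1+\log(\gamma\cK)+o(1)\right).
\end{equation}
ii) Assume that $k/n\to\rho\in(0,1)$. Then
$$\frac{Z_{n,k}-m_{n,k}}{\sqrt n}\Rightarrow\mathcal N\big(0,\sigma^2(\beta_\rho)\big),\qquad \frac{m_{n,k}}{n}\to f(\beta_\rho)+\frac{\rho\beta_\rho}{2}.$$
\end{theorem}

\begin{remark}
In case i), rejecting when $Z_{n,k}>m_{n,k}+x\sqrt{rv/\gamma}$ gives a test of asymptotic level $\Psi(x)$. The centering may be replaced by the median of $Z_{n,k}$. We do not claim that the remainder in \eqref{exp} is $o(\sqrt r)$, so the three explicit terms cannot simply be substituted in \eqref{clt}.
\end{remark}

\begin{remark}
An even $k$ may tend to infinity arbitrarily slowly. For odd $k\to\infty$ with $k=O((\log\log n)^2)$ the proof gives only $Z_{n,k}=Z_{n,k-1}+O_P(\log\log n)$, and we do not determine the limit law in that range.
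\end{remark}

\section{Applications}\label{s.app}
Let $\RSS(T)=\sum_{i\le n}X_i^2-2Q(T)$ be the residual sum of squares. We first consider a penalty which is linear in the number of change-points. The usual choice, following \cite{Yao}, is $\beta=2\log n$.

\begin{proposition}\label{P1}
Under $\mathbf H_0$, let $\widehat T$ minimize $\RSS(T)+\beta|T|$, where $\beta=\beta_n\to\infty$.\\
i) If $\beta-\log n-\frac12\log\log n\to+\infty$, then $\mathbb P\{\widehat T=\emptyset\}\to1$.\\
ii) If $\beta-\log n-\frac12\log\log n\to-\infty$, then $n\sqrt\beta e^{-\beta}\to\infty$ and, in probability,
$$\frac{|\widehat T|}{n\sqrt\beta\, e^{-\beta}}\to2\gamma\cK.$$
\end{proposition}

Next we determine the minimal penalty in the sense of \cite{BM}, that is, the penalty at which the selected dimension jumps. Penalties of the form $k(c_1\log(n/k)+c_2)$, as in \cite{Leb}, do not contain its second term.

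\begin{proposition}\label{P2}
Let $K_n\to\infty$ and $K_n/n\to0$. Fix $a\in\mathbb R$, and put ${\rm pen}(0)=0$ and
$${\rm pen}(k)=k\left(\log\frac nk+\frac12\log\log\frac nk+a\right),\qquad a_*=1+\log(2\gamma\cK).$$
Under $\mathbf H_0$, let $\widehat T$ minimize $\RSS(T)+{\rm pen}(|T|)$ over $|T|\le K_n$.\\
i) If $a>a_*$, then $|\widehat T|=O_P(1)$.\\
ii) If $a<a_*$, then $|\widehat T|/K_n\to1$ in probability.
\end{proposition}

\section{Proofs}\label{s.proofs}
The letter $C$ stands for positive constants whose value may change. We extend $(X_i)$ to an i.i.d.\ sequence indexed by $\mathbb Z$ and write $S_i$ for its partial sums.

Segmentations of any integer interval $J$ are defined as for $(0,n]$, and their segments are always numbered from $0$. Let
$$V_b(T)=Q(T)-b|T|/2,\qquad F_b(J)=\max_TV_b(T),$$
and call a maximizer \emph{$b$-optimal}. Let $F^\circ_b(J)$ be the same maximum with the first and last segments left out of $Q(T)$. Both maxima are nonnegative, and we set them to $0$ if $J$ is empty.

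By the Cauchy--Schwarz inequality, adding points to $T$ does not decrease $Q(T)$. Cut $J$ into consecutive intervals $J_i$, and let $T_{J_i}$ be the segmentation induced by $T$ on $J_i$. If $g$ of the cut points belong to $T$, then
\begin{equation}\label{cut}
V_b(T)\le\sum_iV_b(T_{J_i})-gb/2 .
\end{equation}
Moreover,
\begin{equation}\label{add}
\sum_iF_b^\circ(J_i)\le F_b(J)\le\sum_iF_b(J_i),
\end{equation}
where the lower bound comes from the union of the maximizers. This pairing of a subadditive functional with a boundary version is a standard device, see \cite{Yuk}.

For large $\beta$ we put
$$N=N_\beta=\left\lceil\frac{e^\beta}{\cK\sqrt\beta}\right\rceil,\qquad D(J)=\sup_{|b-\beta|\le1}\big(F_b(J)-F_b^\circ(J)\big).$$
Note that $\log(2N)\le\beta$. For a segmentation $T$ of an interval $W$ with $|W|\le2N$, define $R(T)=\beta$ if $|T|$ is odd, and otherwise
$$R(T)=\max\Big\{\max_{j\ {\rm even}}\log\frac{|W|}{l_j},\ \max_{j\ {\rm odd}}\Big(\log\frac{l_j}{\beta}\Big)_+\Big\}\in[0,\beta].$$
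So $R(T)$ is small only if long and short segments alternate. Further let
\begin{align*}
U(W)&=\max_T\big\{V_{\beta-1}(T)+|T|+R(T)/5\big\}\ge0,\\
U'(W)&=\max_{|T|\ {\rm odd}}V_{\beta-1}(T)+\beta/2-3\log\beta .
\end{align*}
The main estimate, Lemma \ref{lem.key}, bounds these two variables uniformly in $\beta$.

By the \emph{windows} of $J$ we mean $J$ itself if $|J|\le2N$, and otherwise the members of a fixed partition of $J$ into intervals with lengths in $[N,2N]$. If $g$ window endpoints belong to $T$ and $b\ge\beta-1$, then \eqref{cut} gives
\begin{equation}\label{star}
V_b(T)+|T|+\frac15\sum_WR(T_W)+\frac{g(\beta-3)}2\le\sum_WU(W).
\end{equation}
Suppose that $|J|\ge N$, $g=0$ and $R(T_W)\le z<\beta$ for every window. Then each $T_W$ begins and ends with an even-numbered segment, and only these segments are joined across window endpoints. Hence
\begin{equation}\label{reg}
|T|\ \text{is even},\qquad l_j\ge Ne^{-z}\ \text{ for even } j,\qquad l_j\le\beta e^{z}\ \text{ for odd } j.
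\end{equation}

\noindent\textbf{Proof of Theorem \ref{Thm1}.}
Let $M_k=\max_{|T|=k}Q(T)$. It is nondecreasing in $k$, and $Z_{n,k}=M_k+O_P(1)$. In part i) we take
$$\beta=\log\frac nr+\frac12\log\log\frac nr+\log(\gamma\cK),\qquad t=\frac{n}{N_\beta}\sim\frac r\gamma,\qquad\eta=1.$$
In part ii) we take $\beta=\beta_\rho$, $t=n$ and $\eta=\min(1,\beta/2)$. For $|x|\le\eta$ set
$$G(x)=F_{\beta+x}(n)+(\beta+x)r,\qquad \zeta(x)=\frac{G(x)-\E G(x)}{\sqrt t}.$$
Both $G$ and $\E G$ are convex. Let $\hat x$ and $x_n$ minimize them over $[-\eta,\eta]$.

Apply Lemma \ref{lem.clt} with $\beta+x$ in place of $\beta$, noting in part i) that $N_{\beta+x}/N_\beta\to e^x$. It shows that for each $x$, in probability and in expectation,
$$\frac{G(x)-\beta r}{r}\to e^{-x}+x\quad\text{in i)},\qquad \frac{G(x)}n\to f(\beta+x)+\frac{\rho(\beta+x)}2\quad\text{in ii)}.$$
Each limit has its unique minimum at $0$. By convexity, $x_n\to0$, $\hat x\to0$ in probability, $m_{n,k}=\E G(x_n)$ for large $n$, and $m_{n,k}$ has the stated asymptotics. Moreover,
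$$m_{n,k}+\sqrt t\,\zeta(\hat x)\le G(\hat x)\le G(x_n)=m_{n,k}+\sqrt t\,\zeta(x_n).$$
By Lemma \ref{lem.clt}, $(G(\hat x)-m_{n,k})/\sqrt t$ therefore tends in law to $\mathcal N(0,v)$ in i) and to $\mathcal N(0,\sigma^2(\beta_\rho))$ in ii). It remains to prove that
\begin{equation}\label{gap}
M_k=G(\hat x)+o_P(\sqrt t).
\end{equation}

Put $b=\beta+\hat x$. Clearly $M_{2r}\le G(\hat x)$. For the reverse inequality we exchange the tails of two optimal segmentations, as is done for shortest paths in \cite{AST}. With probability tending to one $|\hat x|<\eta$, so that $0$ is a subgradient of $G$ at $\hat x$. Then there are $b$-optimal segmentations $T^-$ and $T^+$ with $p:=|T^-|\le2r\le p':=|T^+|$. If one of these inequalities is an equality, then $M_{2r}=G(\hat x)$. Otherwise let $d=2r-p$.

Suppose that the segment $I^-_i$ of $T^-$ meets the segment $I^+_{i+d}$ of $T^+$. Then
$$T_1=\{\tau_1^+,\ldots,\tau^+_{i+d},\tau^-_{i+1},\ldots,\tau^-_p\},\qquad T_2=\{\tau_1^-,\ldots,\tau^-_{i},\tau^+_{i+d+1},\ldots,\tau^+_{p'}\}$$
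are listed in increasing order, $|T_1|=2r$ and $|T_1|+|T_2|=p+p'$. Together they contain all segments of $T^-$ and $T^+$ other than $I_i^-$ and $I^+_{i+d}$. So
$$V_b(T_1)+V_b(T_2)\ge2F_b(n)-q(I^-_i)-q(I^+_{i+d}).$$
Since $V_b(T_2)\le F_b(n)$, we obtain
\begin{equation}\label{swap}
0\le G(\hat x)-M_{2r}\le q(I^-_i)+q(I^+_{i+d}).
\end{equation}
Such an index exists. Indeed, if $i$ is the largest index in $\{0,\ldots,p\}$ with $\tau_i^-\le\tau^+_{i+d}$, then $I^+_{i+d}\subseteq I^-_i$.

By passing to subsequences, it suffices to consider three cases.

\noindent\textbf{Case 1:} part ii), or part i) with $t>\beta^3$.\\
Here $\log n=o(\sqrt t)$, and $\max_Iq(I)=O_P(\log n)$ by \eqref{scan1}. Deleting one change-point shows that $0\le M_{k}-M_{2r}\le2\max_Iq(I)$. So \eqref{gap} follows from \eqref{swap}.

\noindent\textbf{Case 2:} part i) with $t\le\beta^3$ and $k=2r$.\\
Now the two segments in \eqref{swap} have to be chosen with care. By \eqref{cut} and \eqref{add}, every segmentation $T$ of $(0,n]$ satisfies
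\begin{align}
V_b(T)&\le F_b(n)+D((0,a])+D((a',n])+V_b(T_W)&&\text{for } W=(a,a'],\label{loc1}\\
V_b(T)&\le F_b(n)+D((0,a])+D((a,n])-b/2&&\text{for } a\in T.\label{loc2}
\end{align}
Let $y=32\log t$, which is $o(\beta)$. The interval $(0,n]$ has at most $t$ windows. By Lemmas \ref{lem.key} and \ref{lem.def}, with probability tending to one, all the variables $U(W)$, $D((0,a])$ and $D((a,n])$, for windows $W$ and window endpoints $a$, are at most $y$.

On this event let $T$ be $b$-optimal. By \eqref{loc2} it contains no window endpoint. By \eqref{loc1} we have $V_b(T_W)\ge-2y$, and hence $R(T_W)\le15y$, for every window. Thus $T^-$ and $T^+$ satisfy \eqref{reg} with $z=15y$. In particular $p$, $p'$ and $d$ are even, and every even-numbered segment of either segmentation is longer than every odd-numbered one.

Take $i$ with $I^+_{i+d}\subseteq I^-_i$. If $i$ is odd, then $\tau_i^-<\tau^+_{i+d+1}\le\tau^-_{i+1}$ and $|I^+_{i+d+1}|>|I_i^-|$, so $I^+_{i+d+1}$ meets $I^-_{i+1}$. Therefore \eqref{swap} holds with an even index. Both segments in it then have length at least $Ne^{-15y}$, and \eqref{scan2} yields
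\begin{equation}\label{even}
0\le G(\hat x)-M_{2r}\le4(\log t+15y)+O_P(1)=O_P(\log t).
\end{equation}

\noindent\textbf{Case 3:} part i) with $t\le\beta^3$ and $k=2r+1$.\\
The bound \eqref{even} still holds, and $M_k\ge M_{2r}$. For the upper bound, cut $(0,n]$ into at most $\beta^4$ intervals $W$ of length at most $2N/\beta$. By Lemmas \ref{lem.key} and \ref{lem.def}, with probability tending to one, all the variables $U'(W)$, $D((0,a])$ and $D((a,n])$, for these intervals and their endpoints, are at most $100\log\beta$.

Let $T$ attain $M_k$. As $k$ is odd, either $T$ contains a cut point or some $|T_W|$ is odd. So \eqref{loc2} or \eqref{loc1} gives $V_b(T)\le F_b(n)-b/2+C\log\beta$, that is,
$$M_k\le G(\hat x)+C\log\beta .$$
By assumption $\log\beta=O(\log\log n)=o(\sqrt t)$. This proves \eqref{gap}.\hfill$\Box$\\

\noindent\textbf{Proof of Proposition \ref{P1}.} The segmentation $\widehat T$ is $\beta$-optimal.\\
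i) Let $\beta'=\log n+\frac12\log\log n$. Then $n/N_{\beta'}$ is bounded, so $F_{\beta'}(n)=O_P(1)$ by \eqref{star} and Lemma \ref{lem.key}. Every nonempty $T$ has $V_\beta(T)\le F_{\beta'}(n)-(\beta-\beta')/2$. This is negative with probability tending to one, whereas $V_\beta(\emptyset)\ge0$.\\
ii) Since $\sqrt b\,e^{-b}$ is eventually decreasing, we have $t=n/N_\beta\sim\cK n\sqrt\beta e^{-\beta}\to\infty$. For each real $x$,
$$F_{\beta+x}(n)\ge F_\beta(n)-x|\widehat T|/2,$$
and $F_{\beta+x}(n)/t\to\gamma e^{-x}$ in probability by Lemma \ref{lem.clt}. Letting $x\to0$ from both sides gives $|\widehat T|/t\to2\gamma$.\hfill$\Box$\\

\noindent\textbf{Proof of Proposition \ref{P2}.} Fix $\varepsilon\in(0,1)$ and write $t(b)=n/N_b$. Let $b_k$ be the number
$$\log(n/k)+\tfrac12\log\log(n/k)+a_*-1$$
rounded up to $\varepsilon\mathbb Z$. Uniformly in $1\le k\le K_n$ we have $b_k\to\infty$ and $e^{-\varepsilon}-o(1)\le 2\gamma t(b_k)/k\le1+o(1)$.

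Lemma \ref{lem.clt} holds along every sequence with $b\to\infty$ and $t(b)\to\infty$. So by Chebyshev's inequality,
$$\Pk{F_b(n)>(1+\varepsilon)\gamma t(b)}\le C_\varepsilon/t(b)$$
whenever $b$ and $t(b)$ are large enough. Let $t_1$ be a large constant, and sum this bound over those $b\in\varepsilon\mathbb Z$ with $b\ge b_{K_n}$ and $t(b)\ge t_1$. The values $t(b)$ decrease geometrically, so the sum is at most $C'_\varepsilon/t_1$. Outside these exceptional events, monotonicity in $b$ gives $F_b(n)\le Ct_1$ for all larger $b$. Hence
$$F_{b_k}(n)\le(1+\varepsilon)\gamma t(b_k)+O_P(1)$$
uniformly in $1\le k\le K_n$. As $2M_k\le2F_{b_k}(n)+kb_k$, we get, uniformly in $0\le k\le K_n$,
$$2M_k-{\rm pen}(k)\le k(a_*-a+3\varepsilon)+O_P(1).$$
The left side is maximal at $k=|\widehat T|$ and nonnegative at $k=0$. Taking $\varepsilon$ small proves i). At $k=2\lfloor K_n/2\rfloor$ it equals $(a_*-a+o_P(1))K_n$ by Theorem \ref{Thm1}. Since $\varepsilon$ is arbitrary, this proves ii).\hfill$\Box$

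\section{Appendix}
For $y\ge1$ let $\psi_\lambda(y)=\E\exp(\lambda\min(X_1^2/2,y))$. Since $X_1^2/2$ has density $(\pi z)^{-1/2}e^{-z}$,
\begin{equation}\label{psi}
\psi_1(y)\le C\sqrt y,\qquad \psi_\lambda(y)\le C_\lambda\, y^{-1/2}e^{(\lambda-1)y}\quad(\lambda>1).
\end{equation}
Bounds like those in part ii) of the first lemma are well known, see \cite{DS,KW}. We include the short proof.

\begin{lemma}\label{lem.scan}
i) Let $\tau_0<\cdots<\tau_{p+1}$ and $\delta_0,\ldots,\delta_{p+1}\ge0$ be integers. Let $y_j\ge1$, and assume that $\max(\delta_j,\delta_{j+1})\le(\tau_{j+1}-\tau_j)/(4y_j)$ for $0\le j\le p$. Then for $1\le\lambda\le2$,
$$\E\max_{|\tau_j'-\tau_j|\le\delta_j}\exp\Big(\lambda\sum_{j=0}^p\min\big(q((\tau_j',\tau_{j+1}']),y_j\big)\Big)\le C^{p+1}\prod_{j=0}^p\psi_\lambda(y_j).$$
ii) For $n\ge1$, $y\ge1$ and $x\ge0$, with $I$ ranging over the subintervals of $(0,n]$,
\begin{align}
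&\Pk{\max_Iq(I)\ge y}\le Cn\sqrt y\,e^{-y},\label{scan1}\\
&\Pk{\max_I\big(q(I)-2\log(n/|I|)\big)>x}\le Ce^{-x/2},\label{scan2}\\
&\Pk{\max_{l\le n}\big(q((0,l])-4\log(1+\log(n/l))\big)>x}\le Ce^{-x/2}.\label{scan3}
\end{align}
\end{lemma}
\textbf{Proof of Lemma \ref{lem.scan}.}
i) Let $Y_j$ be the standardized sum over $(\tau_j+\delta_j,\tau_{j+1}-\delta_{j+1}]$. This interval has length at least $(\tau_{j+1}-\tau_j)/2$. Let $O_j$ be the oscillation of $S$ on $[\tau_j-\delta_j,\tau_j+\delta_j]$ divided by $\sqrt{\delta_j}$, with $O_j=0$ if $\delta_j=0$. All these variables are independent, and $\Pk{O_j>z}\le2e^{-z^2/16}$ by the maximal inequality. We have
$$\sqrt{2q((\tau'_j,\tau'_{j+1}])}\le|Y_j|+(O_j+O_{j+1})/\sqrt{2y_j}.$$
The function $z\mapsto\min(z^2/2,y_j)$ has Lipschitz constant $\sqrt{2y_j}$. Hence
$$\min\big(q((\tau'_j,\tau'_{j+1}]),y_j\big)\le\min(Y_j^2/2,y_j)+O_j+O_{j+1},$$
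and the claim follows by independence.

ii) Consider the intervals with $l\le|I|<2l$, where $l\le n$. Let $\delta=\lfloor l/(8y)\rfloor$, and round both endpoints to the nearest multiple of $2\delta+1$. This produces at most $C(n/l)\min(l,y)^2$ intervals, each of length at least $3l/4$. Apply i) with $p=0$ and $\lambda=2$ to each of them. By Markov's inequality and \eqref{psi},
$$\Pk{\max_{l\le|I|<2l}q(I)\ge y}\le C\,\frac nl\,\min(l,y)^2\,y^{-1/2}e^{-y}.$$
Summing over $l=1,2,4,\ldots$ gives \eqref{scan1}. For $x\ge3$, summing with $y=x-2+2\log(n/l)$ gives \eqref{scan2}. Finally, by the maximal inequality, the probability that $q((0,l])>y$ for some $l\in(n2^{-i-1},n2^{-i}]$ is at most $2e^{-y/2}$. Take $y=x+4\log(1+i\log2)$ and sum over $i\ge0$ to get \eqref{scan3}.\hfill$\Box$

\begin{lemma}\label{lem.key}
There are constants $C$ and $\beta_0$ such that for $\beta\ge\beta_0$:\\
a) $\E e^{U(W)/8}\le C$ if $|W|\le2N$;\\
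b) $\E e^{U'(W)/8}\le C$ if $|W|\le2N/\beta$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem.key}.}
In this proof $W=(0,n]$. We truncate the contribution of a segment of length $l$ at
$$c(l)=C_0+\min\big(\beta,\,2\log(n/l)\big),$$
where the constant $C_0\ge2$ is chosen in Step 1. Put
$$\widetilde Q(T)=\sum_j\min(q(I_j),c(l_j)),\qquad H=\max_T\big(Q(T)-\widetilde Q(T)\big).$$

\noindent\textbf{Step 1:} the excess $H$.\\
For $i\ge1$ let $\pi_i$ be the probability that $q(I)>c(|I|)+i-1$ for some $I\subseteq W$. By \eqref{scan1}, \eqref{scan2} and $n\le2N$, we have $\pi_i\le Ce^{-(C_0+i)/2}$. Fix $C_0$ so that $\sum_ie^{i/4}\pi_i\le1/2$.

Given $i_1,\ldots,i_m$, consider the event that $W$ contains disjoint intervals $J_1,\ldots,J_m$, in this order, with $q(J_j)>c(|J_j|)+i_j-1$ for all $j$. Its probability is at most $\pi_{i_1}\cdots\pi_{i_m}$. To see this, stop at the smallest possible right endpoint of $J_1$, use the strong Markov property, and repeat. Rounding each positive excess up to an integer, we obtain
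\begin{equation}\label{excess}
\E e^{H/4}\le\sum_{m\ge0}\Big(\sum_ie^{i/4}\pi_i\Big)^m\le2.
\end{equation}

Now define
\begin{align*}
\lambda&=5/4,&\Omega(T)&=e^{R(T)/4}&&\text{in case a)},\\
\lambda&=1,&\Omega(T)&=\beta^{-3}e^{\beta/2}\,\mathbb I_{\{|T|\ {\rm odd}\}}&&\text{in case b)},
\end{align*}
and let $\Phi(T)=\Omega(T)\exp\big(\lambda(\widetilde Q(T)-(\beta-3)|T|/2)\big)$. The variable $U(W)$, respectively $U'(W)$, is at most $H+\lambda^{-1}\log\max_T\Phi(T)$. By \eqref{excess} and the Cauchy--Schwarz inequality, it suffices to prove that $\E\max_T\Phi(T)\le C$.

\noindent\textbf{Step 2:} from the maximum to a weighted sum.\\
Let $h(l)=\max(1,l/c(l))$. For $|T|=p$ and $1\le j\le p$ let $h_j(T)=\min(h(l_{j-1}),h(l_j))$. Let $\mathcal B(T)$ be the set of segmentations $T'$ with $p$ points such that $|\tau_j'-\tau_j|\le h_j(T)/4$ for all $j$. For such $T'$ we have $|l_j'-l_j|\le l_j/4$, and therefore
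$$|c(l_j')-c(l_j)|\le1,\qquad h_j(T)/2\le h_j(T')\le3h_j(T),\qquad\Omega(T')\le2\Omega(T).$$
If in fact $|\tau_j'-\tau_j|\le h_j(T)/8$ for all $j$, it follows that $T\in\mathcal B(T')$. There are at least $\prod_j(h_j(T)/8)$ such $T'$. So for every $T$,
$$\sum_{T':\,T\in\mathcal B(T')}\ \prod_{j}\frac{24}{h_j(T')}\ge1.$$
Applying this to a maximizer of $\Phi$ gives
$$\max_T\Phi(T)\le\sum_{T'}\prod_j\frac{24}{h_j(T')}\,\max_{T\in\mathcal B(T')}\Phi(T).$$
We bound each term by Lemma \ref{lem.scan} i), with $\delta_j=\lfloor h_j(T')/4\rfloor$, $\delta_0=\delta_{p+1}=0$ and $y_j=c(l_j')$. Writing $\phi(l)=\psi_\lambda(c(l))$, we get
\begin{equation}\label{sum}
\E\max_T\Phi(T)\le\sum_{p\ge0}C^{p+1}e^{-\lambda\beta p/2}\sum_{|T|=p}\Omega(T)\prod_{j=0}^p\phi(l_j)\prod_{j=1}^p\Big(\frac1{h(l_{j-1})}+\frac1{h(l_j)}\Big).
\end{equation}

\noindent\textbf{Step 3:} evaluation of the sum.\\
Expand the last product in \eqref{sum}. Each of its $2^p$ terms assigns every change-point to one of the two adjacent segments. Let $d_j\in\{0,1,2\}$ be the number assigned to segment $j$, so that $\sum_jd_j=p$. If no $d_j$ equals $1$, then, reading from the left, $(d_j)$ must be $(0,2,0,\ldots,2,0)$, and $p$ is even. Consequently $\Omega(T)\le\prod_j\omega_{d_j}(l_j)$ in every term, where
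\begin{align*}
\omega_0(l)&=(n/l)^{1/4},&\omega_1(l)&=e^{\beta/4},&\omega_2(l)&=\max(1,l/\beta)^{1/4}&&\text{in case a)},\\
\omega_0(l)&=1,&\omega_1(l)&=\beta^{-3}e^{\beta/2},&\omega_2(l)&=1&&\text{in case b)}.
\end{align*}
Here we use that all these weights are at least $1$ for large $\beta$. Apart from the factor $C^{p+1}$, one assignment thus contributes at most
\begin{equation}\label{term}
n^{-p}\sum_{l_0+\cdots+l_p=n}\ \prod_{j=0}^pw_{d_j}(l_j),\qquad w_d(l):=\omega_d(l)\phi(l)\Big(\frac{ne^{-\lambda\beta/2}}{h(l)}\Big)^d.
\end{equation}

By \eqref{psi}, $\phi(l)\le C(n/l)^{1/2}$ in both cases. Also $\phi(l)\le C\beta^{-1/2}e^{\beta/4}$ in case a) and $\phi(l)\le C\beta^{1/2}$ in case b). For $\beta\ge C_0$ we have $h(l)\ge\frac12\max(1,l/\beta)$. Since $\log n\le\beta$, this gives
$$\sum_{l\le n}\frac1{h(l)}\le C\beta^2,\qquad\sum_{l\le n}\frac{\omega_2(l)}{h(l)^2}\le C\beta.$$
Hence for $\theta>0$,
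\begin{align*}
A_0&:=\frac1n\sum_{l\le n}w_0(l)e^{-\theta l/n}\le C\int_0^\infty z^{-3/4}e^{-\theta z}dz\le C\theta^{-1/4},\\
A_1&:=\frac1n\sum_{l\le n}w_1(l)\le\begin{cases}C\beta^2e^{-\beta/8}&\text{in case a)},\\ C\beta^{-1/2}&\text{in case b)},\end{cases}\\
A_2&:=\frac1n\sum_{l\le n}w_2(l)\le\begin{cases}Cn\beta^{1/2}e^{-\beta}\le C&\text{in case a)},\\ Cn\beta^{3/2}e^{-\beta}\le C&\text{in case b)}.\end{cases}
\end{align*}
Given $\varepsilon\in(0,1)$, we can choose $\theta$ and $\beta_0$ so that $A_0,A_1\le\varepsilon$.

In \eqref{term} some segment $i$ has $l_i\ge n/(p+1)$. For it $n/h(l_i)\le C(p+1)^2$. Since $\omega_d(l)e^{-\lambda\beta d/2}\le1$ for $d=1,2$, it follows that $w_{d_i}(l_i)\le C(p+1)^6$. We sum freely over the other $p$ lengths, after inserting the factor $e^\theta\prod_{j\ne i,\,d_j=0}e^{-\theta l_j/n}\ge1$. At most $p/2$ of the $d_j$ equal $2$, so \eqref{term} is at most
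$$C(p+1)^6e^\theta\sum_{i=0}^p\prod_{j\ne i}A_{d_j}\le e^\theta C^{p+1}\varepsilon^{p/2}.$$
The constant $C$ does not depend on $\varepsilon$, $\theta$ or $\beta$. For a sufficiently small fixed $\varepsilon$, the series \eqref{sum} is therefore bounded uniformly in $\beta\ge\beta_0$.\hfill$\Box$

\begin{lemma}\label{lem.def}
If $\beta\ge\beta_0$, $t\ge1$ and $|J|\le tN$, then $\E e^{D(J)/16}\le C\sqrt t$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem.def}.}
Let $\Lambda$ be the sum of $U(W)$ over the windows of $J$. By Lemma \ref{lem.key}, $\E\Lambda\le Ct$. Let $|b-\beta|\le1$, and let $T$ be $b$-optimal with $p$ points. Then $F_b(J)-F_b^\circ(J)\le q(I_0)+q(I_p)$.

By \eqref{star}, $R(T_W)\le5\Lambda$ for every window. The first and last segments of $T_W$ have length at least $|W|e^{-R(T_W)}$. This is trivially true for odd $|T_W|$ as well, because $|W|\le e^\beta$. So $\log(|J|/l_0)$ and $\log(|J|/l_p)$ are at most $\log t+5\Lambda$. Let $L$ and $L'$ be the maxima in \eqref{scan3}, taken from the two ends of $J$. Then
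$$D(J)\le L+L'+8\log(1+\log t+5\Lambda).$$
By H\"older's inequality,
$$\E e^{D(J)/16}\le\big(\E e^{L/4}\big)^{1/2}\big(1+\log t+5\E\Lambda\big)^{1/2}\le C\sqrt t.$$
\hfill$\Box$

The next proof uses the theorem of Siegmund and Venkatraman \cite[Theorem 1]{SV}. In our notation it states that if $\beta\to\infty$ and $n/N_\beta\to s\in(0,\infty)$, then
\begin{equation}\label{sv}
\Pk{\max_{I\subseteq(0,n]}q(I)\le\beta}\to e^{-s}.
\end{equation}

\begin{lemma}\label{lem.lim}
Fix $s\ge1$. Then $\E\cV(s)^4<\infty$. As $\beta\to\infty$, we have $F_\beta(\lfloor sN\rfloor)\Rightarrow\cV(s)$, and the mean and variance converge.
\end{lemma}
\textbf{Proof of Lemma \ref{lem.lim}.}
Let $n=\lfloor sN\rfloor$ and $\ell=\lfloor N/\beta\rfloor$. Call the intervals $((i-1)\ell,i\ell]$ blocks. Let $\xi_i$ be the maximum of $q(I)-\beta$ over the subintervals of the $i$th block. These variables are i.i.d.

Suppose that $I\subseteq(0,n]$ crosses a block endpoint and $q(I)\ge\beta/2$. Splitting it there gives an interval which starts or ends at that point and has $q\ge\beta/4$. There are $O(\beta)$ block endpoints in $(0,n]$. So by \eqref{scan3}, with probability tending to one,
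\begin{equation}\label{inblock}
\text{every $I\subseteq(0,n]$ with $q(I)\ge\beta/2$ lies in one block.}
\end{equation}
Together with \eqref{sv} at the level $\beta+x$, this gives $\Pk{\xi_1\le x}^{\lfloor\beta\rfloor}\to\exp(-e^{-x})$, that is, $\beta\Pk{\xi_1>x}\to e^{-x}$.

Hence the process $\Pi_\beta$ of the points $(i\ell/N,\xi_i)$ converges in law to $\Pi$ on $[0,\infty)\times(-\infty,\infty]$. Also $B_\beta(z)=S_{\lfloor zN\rfloor}/\sqrt N$ converges to $B$. Different blocks are independent, so in any joint subsequential limit the pair has independent increments in $z$. By the L\'evy--It\^o decomposition, its continuous part is independent of its jumps. Thus $(B_\beta,\Pi_\beta)\Rightarrow(B,\Pi)$ with $B$ and $\Pi$ independent.

For $K\ge2$ let $\cV^K$ be the supremum \eqref{defV} restricted by $\xi_i>-K$ and $z_{i+1}-z_i>1/K$ for all $i$. Let $\cV^K_\beta$ be the same functional of $(B_\beta,\Pi_\beta)$. It is a maximum over finitely many choices, and it is almost surely continuous at $(B,\Pi)$. So $\cV_\beta^K\Rightarrow\cV^K$. Also $\cV^K\uparrow\cV(s)$ as $K\to\infty$.

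Given an admissible choice of points of $\Pi_\beta$, let $T$ consist of the endpoints of the maximizing intervals in the chosen blocks. Each such interval, with the penalty for its two endpoints, contributes $\xi_i$ to $V_\beta(T)$. Its endpoints are within $\ell=o(N)$ of $i\ell$. So the remaining segments contribute the quadratic terms of \eqref{defV} up to $o_P(1)$, uniformly over the choices. Hence $F_\beta(n)\ge\cV^K_\beta-o_P(1)$.

Conversely, consider the event that the sum of $U(W)$ over the windows of $(0,n]$ is at most $y$, and that $q(I)\le\min(\beta,2\log(n/|I|))+y$ for all $I\subseteq(0,n]$. By Lemmas \ref{lem.scan} and \ref{lem.key}, its probability tends to one as $y\to\infty$, uniformly in large $\beta$. On this event, for large $\beta$, \eqref{star} shows that a $\beta$-optimal $T$ has $|T|\le y$ and satisfies \eqref{reg} with $z=5y$. The sum
$$0\le V_\beta(T)=\sum_{j\ {\rm odd}}(q(I_j)-\beta)+\sum_{j\ {\rm even}}q(I_j)$$
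has at most $y+1$ terms, each bounded above by a constant depending on $y$ and $s$. So each term is also bounded below by such a constant. By \eqref{inblock}, the odd-numbered segments lie in blocks, and these blocks form an admissible choice for all $K\ge K(y,s)$. Hence $F_\beta(n)\le\cV_\beta^K+o_P(1)$ on this event.

We have shown that for every $\varepsilon>0$,
$$\lim_{K\to\infty}\limsup_{\beta\to\infty}\Pk{|F_\beta(n)-\cV^K_\beta|>\varepsilon}=0.$$
By \eqref{star} and Lemma \ref{lem.key}, $\E F_\beta(n)^4$ is bounded. All the assertions follow.\hfill$\Box$

\begin{lemma}\label{lem.clt}
The limits $\gamma$, $v$, $f(b)$ and $\sigma^2(b)$ exist and are finite. Let $n\to\infty$, and suppose that one of the following holds:\\
a) $\beta\to\infty$, $t:=n/N_\beta\to\infty$ and $(\alpha,\kappa):=(\gamma,v)$;\\
b) $\beta>0$ is fixed, $t:=n$ and $(\alpha,\kappa):=(f(\beta),\sigma^2(\beta))$.\\
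Put $\zeta(x)=(F_{\beta+x}(n)-\E F_{\beta+x}(n))/\sqrt t$. Then
$$\E F_\beta(n)/t\to\alpha,\qquad\Var\zeta(0)\to\kappa,\qquad\zeta(0)\Rightarrow\mathcal N(0,\kappa),$$
and $\sup_{|x|\le\varepsilon_n}|\zeta(x)-\zeta(0)|\to0$ in probability whenever $\varepsilon_n\to0$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem.clt}.}
We use a dyadic decomposition of the kind known from the range of a random walk \cite{LG}. Here it has to be uniform in the penalty. In case a) put $\eta=1$. In case b) put $N=1$ and $\eta=\min(1,\beta/2)$, and allow constants to depend on $\beta$. A prime denotes the right derivative in $x$, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

Let $J$ be the union of adjacent intervals $J_1$ and $J_2$, with $|J|\le2^{j+1}N$. For $|x|\le\eta$,
\begin{align}
&\|F_{\beta+x}(J)\|_4+\|F'_{\beta+x}(J)\|_4\le C2^j,\label{A1}\\
&\|F_{\beta+x}(J_1)+F_{\beta+x}(J_2)-F_{\beta+x}(J)\|_4\le C(j+1).\label{A2}
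\end{align}
Indeed, the derivative equals $-|T|/2$ for some optimal $T$. In case a), \eqref{A1} follows from \eqref{star} and Lemma \ref{lem.key}. By \eqref{add}, the difference in \eqref{A2} lies between $0$ and $D(J_1)+D(J_2)$, so Lemma \ref{lem.def} applies. In case b), $F_{\beta+x}(J)\le\frac12\sum_{i\in J}X_i^2$ and $|T|\le|J|$. The difference in \eqref{A2} then lies between $0$ and $(\beta+x)/2$, since one extra change-point joins two optimal segmentations.

Cut $(0,n]$ into consecutive intervals of length $2^jN$, the last possibly shorter. Let $\Sigma_j(x)$ be the sum of $F_{\beta+x}$ over them, and let $\zeta_j=(\Sigma_j-\E\Sigma_j)/\sqrt t$. If $2^j\ge t$, then $\Sigma_j(x)=F_{\beta+x}(n)$. The difference $\Sigma_j-\Sigma_{j+1}$ is a sum of at most $t2^{-j}$ independent terms of the form in \eqref{A2}. So its mean is at most $Ct2^{-j}(j+1)$, and $u=\zeta_j-\zeta_{j+1}$ satisfies
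$$\|u(x)\|_4\le C2^{-j/2}(j+1),\qquad\|u'(x)\|_4\le C2^{j/2}.$$
The function $u$ is Lipschitz, so that
$$\sup_{|x|\le\eta}u(x)^4\le\frac1{2\eta}\int_{-\eta}^\eta u^4+4\int_{-\eta}^\eta|u|^3|u'|.$$
By H\"older's inequality, the right side has expectation at most $C2^{-j}(j+1)^3$. Summing over the levels from $j$ upwards, we find
\begin{equation}\label{approx}
\frac{|\E F_\beta(n)-\E\Sigma_j(0)|}{t}+\Big\|\sup_{|x|\le\eta}|\zeta(x)-\zeta_j(x)|\Big\|_4\le C2^{-j/5}.
\end{equation}

Now fix $j$. The mean and variance of $F_\beta(2^jN)$ converge, by Lemma \ref{lem.lim} in case a) and trivially in case b). Denote the limits by $2^j\alpha_j$ and $2^j\kappa_j$. Up to one term bounded in $L^4$, $\Sigma_j(0)$ is a sum of $\lfloor t2^{-j}\rfloor$ independent copies of this variable. By \eqref{A1} and Lyapunov's theorem,
$$\E\Sigma_j(0)/t\to\alpha_j,\qquad\Var\zeta_j(0)\to\kappa_j,\qquad\zeta_j(0)\Rightarrow\mathcal N(0,\kappa_j).$$
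Furthermore,
$$\E\sup_{|x|\le\varepsilon_n}|\zeta_j(x)-\zeta_j(0)|\le\int_{-\varepsilon_n}^{\varepsilon_n}\|\zeta_j'(x)\|_2\,dx\le C\varepsilon_n2^{j/2}\to0.$$
By \eqref{approx}, $(\alpha_j)$ and $(\sqrt{\kappa_j})$ are Cauchy sequences. Letting $j\to\infty$ in \eqref{approx} gives the four assertions, with $\alpha=\lim\alpha_j$ and $\kappa=\lim\kappa_j$.

In case b) this also proves that $f(\beta)$ and $\sigma^2(\beta)$ exist. At $0$ they exist because $F_0(n)=\frac12\sum_{i\le n} X_i^2$. In case a) the numbers $\alpha_j$ and $\kappa_j$ do not depend on the sequence $(\beta,n)$. Given any $s_i\to\infty$, Lemma \ref{lem.lim} lets us choose $\beta_i\to\infty$ such that the mean and variance of $F_{\beta_i}(\lfloor s_iN_{\beta_i}\rfloor)$ are within $1$ of those of $\cV(s_i)$. Hence $\E\cV(s_i)/s_i\to\alpha$ and $\Var\cV(s_i)/s_i\to\kappa$. So $\gamma$ and $v$ exist and equal $\alpha$ and $\kappa$.\hfill$\Box$

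\begin{lemma}\label{lem.const}
We have $\gamma>1$, $v\ge2$ and $\sigma^2(b)>0$. For $\rho\in(0,1)$, the function $f(b)+\rho b/2$ has a unique minimizer on $[0,\infty)$, and this minimizer is positive.
\end{lemma}
\textbf{Proof of Lemma \ref{lem.const}.}
Let $\Xi(s)$ be the sum of $(\xi)_+$ over the points of $\Pi$ with $z<s$. It has mean $s$ and variance $2s$. In \eqref{defV}, choose all points with $\xi>0$, and keep only the quadratic terms between two chosen points in the same interval $(i-1,i)$. For integer $s$ this gives $\E\cV(s)\ge(1+c)s$ with a constant $c>0$. Thus $\gamma>1$.

Adding a point $(z,\xi)$ with $z<s$ to $\Pi$ increases $\cV(s)$ by at least $(\xi)_+$, because refinement does not decrease the quadratic sum. By the Mecke equation \cite[Theorem 4.1]{LP}, $\Cov(\cV(s),\Xi(s))$ is the integral, against the intensity, of $(\xi)_+$ times the expected increase. It is therefore at least $s\int_0^\infty\xi^2e^{-\xi}d\xi=2s$. The Cauchy--Schwarz inequality gives $\Var\cV(s)\ge2s$.

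Isolating single observations shows that $F_b(n)\ge\sum_{i\le n}(X_i^2/2-b)_+$, so $f(b)>0$. Let $T$ be $b$-optimal. Since $Q$ is a quadratic form in the observations, Gaussian integration by parts gives
$$\Cov\Big(F_b(n),\sum_{i\le n}X_i^2\Big)=\E\sum_{i\le n}X_i\frac{\partial F_b(n)}{\partial X_i}=2\E Q(T)\ge2\E F_b(n).$$
Hence $\sigma^2(b)\ge2f(b)^2>0$.

The function $f$ is convex, Lipschitz and nonnegative, so $f(b)+\rho b/2$ attains its minimum. From $\RSS(T)\ge\frac14\sum_{i\notin T}(X_{i+1}-X_i)^2$, where $1\le i<n$, we get
$$f(b)\le\tfrac12-\E\min\big(b/2,(X_2-X_1)^2/8\big)=f(0)-(1+o(1))b/2,\qquad b\downarrow0.$$
As $\rho<1$, the minimum is not at $0$.

It remains to show that $f$ is strictly convex. Let $0<b_1<b_2$, and call $i$ forced if $(X_{i+1}-X_i)^2>6b_2$. For $b\le b_2$, every $b$-optimal segmentation contains all forced points. Otherwise, adding $i-1$, $i$ and $i+1$ would raise $Q$ by at least $(X_{i+1}-X_i)^2/4$, at a cost of at most $3b/2$. So, up to a term linear in $b$, $F_b(n)$ is the sum of the convex functions $F_b(J)$ over the intervals $J$ cut out by the forced points. For $J=\{i,i+1\}$,
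$$F_b(J)=q(J)+\big((X_{i+1}-X_i)^2/4-b/2\big)_+.$$
This has a kink in $(b_1,b_2)$ if $2b_1<(X_{i+1}-X_i)^2<2b_2$. With positive probability this happens while $i-1$ and $i+1$ are forced. Summing over $i$ and taking expectations gives $f(b_1)+f(b_2)>2f((b_1+b_2)/2)$.\hfill$\Box$

\end{document}
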